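\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{remark}{\it Remark}
\newtheorem{observation}{\it Observation}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{A Counting Proof of Consistency and Robustness for Online
Minimization of Age of Information and Transmission Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A source sends updates over an adversarial ON/OFF channel. It pays a
fixed cost per transmission, and it pays the Age-of-Information in every
slot. For this problem, Liu, Zhang, Li, Sun, Hou, and Ji gave a
$3$-competitive online algorithm and a learning-augmented version with a
trust parameter $\lambda$. They proved robustness by linear programming
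duality and consistency by a separate charging argument. We derive all
of these guarantees, for the same algorithms, from one short counting
lemma that compares the algorithm with an arbitrary schedule. Taking the
optimal schedule gives (i) \textit{robustness}, and taking the predicted
schedule gives (ii) \textit{consistency}. The proof uses no duality, and
it removes the rounding terms from the original bounds. A small
refinement shows that the exact robustness is $1+1/\lambda$, so the
algorithm without predictions is in fact $2$-competitive.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{A}{} battery-powered sensor on a wireless link has to
choose between spending energy and letting the receiver's data grow old.
The choice is harder when the link can fail without warning, because an
opportunity that the sensor passes up may be the last one for a long
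time. Liu \textit{et al.}~\cite{liu} study this tradeoff on an
adversarial ON/OFF channel, measuring staleness by the
\textit{Age-of-Information (AoI)}~\cite{kaul}. They show that a
primal-dual-based online algorithm (PDOA) is $3$-competitive. Their main
theorem concerns its learning-augmented extension (LAPDOA), which
receives a predicted schedule. The theorem bounds the cost of LAPDOA in
terms of both the offline optimum (\textit{robustness}) and the cost of
the prediction (\textit{consistency}).

The proof in~\cite{liu} reformulates the problem as an integer program,
relaxes it, and compares primal and dual values. Consistency then takes a
second argument, which accounts for three types of updates. The two
arguments branch on whether a threshold is crossed in an ON or an OFF
slot, on which update crosses it, and on whether the time horizon ends
before the next transmission. This paper gives a proof without these
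steps. It makes three contributions.

\textit{First}, we show that robustness and consistency are the same
inequality (Lemma~\ref{lem:compare}), taken at two values of one
parameter. One argument therefore replaces two, and no dual solution is
needed to bound the optimum.

\textit{Second}, we cut each waiting period at the last ON slot that the
algorithm declined, instead of at the threshold crossing. Before the cut
the algorithm is below its threshold, and after the cut no schedule can
transmit. This removes all the branching listed above. It also removes
the factor $(c+1)/c$ and the ceiling $\lceil\lambda c\rceil$ from the
bounds, where $c$ is the transmission cost.

\textit{Finally}, as a by-product that the main proof does not use, we
determine the exact robustness of LAPDOA.

Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:online}
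and~\ref{sec:la} state the algorithms and results.
Sections~\ref{sec:limits} and~\ref{sec:conclusion} give limitations and
conclusions. The complete proof of the theorems of~\cite{liu} is
Section~\ref{sec:proof}.

\section{Related Work}
\label{sec:related}
We draw ideas from three lines of work, but the proofs invoke no result
from them.

\textbf{\textit{Non-stationary AoI.}}
Tseng and Hsu~\cite{tseng} represent the age as a queue that receives one
virtual packet per slot. Our intervals are their (packet, slot) pairs.
The closest work is~\cite{liu}. The algorithms and
Theorems~\ref{thm:pdoa} and~\ref{thm:main} come from there, and so do two
ingredients of our proof: the age accrued inside a run of OFF slots is
unavoidable, and a rectangle is bounded by two triangles
(Eq.~\eqref{eq:triangle}). Hsu and Tseng~\cite{hsu} treat a more general
model, with and without predictions. They already avoid dual solutions by
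comparing directly with an optimal schedule. Their algorithms are
different from LAPDOA, as they compute a fractional solution and round it
randomly. We know of no analysis of LAPDOA other than that of~\cite{liu}.

\textbf{\textit{TCP Acknowledgment.}}
Dooly, Goldman, and Scott~\cite{dooly} obtain a competitive ratio of $2$
by balancing delay against acknowledgment cost, on a channel that is
always available. Our bound on the transmission cost uses the classical
argument for that problem: between two acknowledgments of the algorithm,
any competitor either acknowledges or incurs the same delay.

\textbf{\textit{Learning-augmented Online Algorithms.}}
Consistency and robustness were introduced in~\cite{lykouris}, and the
robustness $1+1/\lambda$ is familiar from ski rental~\cite{purohit}.
LAPDOA builds on Bamas, Maggiori, and Svensson~\cite{bamas}, who prove
robustness by duality. They prove consistency by charging slow updates to
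the delay of the prediction and fast updates to its acknowledgments. Our
count of intervals descends from that charging. Lu
\textit{et al.}~\cite{lu} use the weights $\lambda$ and $1/\lambda$ for
aggregation on a line, where service is always possible. As we do, they
bound service cost and delay cost separately against the prediction, but
they prove robustness by a different argument. What we add is
condition~\eqref{eq:theta}, which covers the optimum and the prediction
at once, and the cut at the last declined ON slot.

\section{System Model and Problem Formulation}
\label{sec:model}
\textbf{\textit{System Model.}}
We use the model of~\cite{liu}. Each slot $t=1,\dots,T$ is ON ($s(t)=1$)
or OFF ($s(t)=0$). After seeing $s(t)$, the source either transmits
($d(t)=1$) at a cost of $c>1$, or stays silent ($d(t)=0$). The age starts
at $a(0)=0$. It satisfies $a(t)=0$ if $s(t)d(t)=1$, and $a(t)=a(t-1)+1$
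otherwise.

\textbf{\textit{Problem Formulation.}}
Transmitting in an OFF slot only adds cost, so we define a
\textit{schedule} to be a set $S$ of ON slots. Its transmission cost,
holding (staleness) cost, and total cost are
\begin{gather*}
C_A(S)=c|S|,\qquad C_H(S)=\sum\nolimits_{t=1}^T a(t),\\
C(S)=C_A(S)+C_H(S).
\end{gather*}
Let $OPT=\min_S C(S)$. We omit the channel pattern from the notation. An
online algorithm knows neither $T$ nor the future channel states. It is
\textit{$\beta$-competitive} if it pays at most $\beta\cdot OPT$ on every
channel pattern.

\section{Robust Online Algorithm}
\label{sec:online}

\subsection{Problem Reformulation}
An \textit{interval} is a set of slots $[i,t]=\{i,\dots,t\}$ with
$1\le i\le t\le T$. It \textit{meets} $S$ if it contains a slot of $S$,
and it \textit{misses} $S$ otherwise. Under schedule $S$, exactly $a(t)$
of the intervals ending at $t$ miss $S$. Hence
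\begin{equation}
C_H(S)=\text{the number of intervals that miss } S.
\label{eq:count}
\end{equation}
A run of $n\ge0$ consecutive slots contains $\Delta(n)=n(n+1)/2$
intervals. Since $mn\le(m^2+n^2)/2$,
\begin{equation}
\Delta(m+n)=\Delta(m)+\Delta(n)+mn\le2\Delta(m)+2\Delta(n).
\label{eq:triangle}
\end{equation}

\subsection{Online Algorithm and Its Guarantee}
Let $L$ be the slot of the latest transmission, with $L=0$ at the start.
PDOA transmits at the first ON slot $t>L$ with $\Delta(t-L)\ge c$.

\begin{theorem}[{\cite[Theorem~1]{liu}}]
\label{thm:pdoa}
The cost of PDOA is at most $3\cdot OPT$.
\end{theorem}

PDOA makes the same decisions as LAPDOA with $\lambda=1$, so we analyze
the two together.

\section{Learning-augmented Online Algorithm}
\label{sec:la}

\subsection{Machine Learning Predictions}
A prediction $\cP$ is a set of suggested transmission slots. As
in~\cite{liu}, suggestions that fall in OFF slots are discarded, so $\cP$
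is a schedule. Given a trust parameter $\lambda\in(0,1]$, we assign to
each interval $I$ the weight
\begin{equation}
w(I)=\begin{cases}
\lambda, & \text{if $I$ misses $\cP$};\\
1/\lambda, & \text{if $I$ meets $\cP$}.
\end{cases}
\label{eq:weight}
\end{equation}
These two cases are the small and big updates of~\cite{liu}. For a run
$J$ of consecutive slots, let $W(J)$ be the total weight of the intervals
contained in $J$, with $W(\emptyset)=0$.

\subsection{Learning-augmented Online Algorithm Design}
Algorithm~\ref{alg} is LAPDOA~\cite[Algorithm~2]{liu} in this notation.
For $I=[i,t]$, we write $z(I)$ and $y(I)$ for its variables $z_i(t)$ and
$y_i(t)$. Let $\cA=\{t:d(t)=1\}$ be its schedule.

\begin{algorithm}[t]
\caption{LAPDOA~\cite{liu}, in interval notation}
\label{alg}
Set $L$, $M$, and all entries of $d,z,y$ to $0$\;
\For{$t=1,\dots,T$}{
  \For{$I=[L+1,t],[L+2,t],\dots,[t,t]$}{
    \If{$M<1$}{
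      $M\gets M+w(I)/c$, $z(I)\gets1$,
      $y(I)\gets\min\{1,w(I)\}$\label{line:update}\;
    }
    \If{$M\ge1$}{
      \eIf{$s(t)=1$}{
        $d(t)\gets1$, $M\gets0$, $L\gets t$, and start slot $t+1$\;
      }{
        $z(I)\gets1$\label{line:wait}\;
      }
    }
  }
  Set $y(I)\gets1$ for each $I=[i,t]$ that has $y(I)=0$ and contains only
  OFF slots\label{line:off}\;
}
\end{algorithm}

The variables $z$ and $y$ never affect a decision. In slots $L+1$ through
$t$, the inner loop lists each interval in $[L+1,t]$ once, and $cM$ adds
up their weights until the sum reaches $c$. This gives the only property
of the algorithm that the cost bounds use.

\begin{observation}
\label{obs}
Let $L$ be the latest transmission before slot $t$, or $0$ if there is
none. Then $t\in\cA$ if and only if $t$ is ON and $W([L+1,t])\ge c$.
\end{observation}

\subsection{Learning-augmented Online Algorithm Analysis}
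Besides the cost bounds, the main theorem of~\cite{liu} asserts that the
output is \textit{almost feasible}. This means that $(d,z)$ is feasible
for the primal program of that paper, and that $\frac{c}{c+1}y$ is
feasible for its dual. The entries of $d$ and $z$ are in $\{0,1\}$ and
those of $y$ are in $[0,1]$, so the assertion amounts to
\begin{align}
z(I)&=1 &&\text{for each $I$ that misses $\cA$},\label{eq:primal}\\
\sum\nolimits_{I\ni t}y(I)&\le c+1 &&\text{for each ON slot $t$}.
\label{eq:dual}
\end{align}

\begin{theorem}[{\cite[Theorem~2]{liu}}]
\label{thm:main}
For all channel patterns and all $\cP$, $c$, and $\lambda\in(0,1]$, the
output of LAPDOA is almost feasible, and
\begin{equation}
C(\cA)\le\frac3\lambda\cdot\frac{c+1}{c}\cdot OPT.
\label{eq:robust}
\end{equation}
If $\lambda\le1/c$, then also
\begin{equation}
C(\cA)\le(1+\lambda)C_H(\cP)+C_A(\cP).
\label{eq:small}
\end{equation}
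If $\lambda>1/c$, then also
\begin{equation}
C(\cA)\le(\lambda+2)C_H(\cP)
+\Big(\frac1\lambda+2\Big)\frac{\lceil\lambda c\rceil}{c}C_A(\cP).
\label{eq:large}
\end{equation}
\end{theorem}

All three cost bounds follow from one lemma.

\begin{lemma}[Comparison]
\label{lem:compare}
Let $S$ be a schedule and let $\theta>0$. Suppose that every interval $I$
satisfies
\begin{equation}
\begin{aligned}
w(I)&\le\theta &&\text{if $I$ misses $S$},\\
w(I)&\ge1/\theta &&\text{if $I$ meets $S$}.
\end{aligned}
\label{eq:theta}
\end{equation}
Then
\begin{align}
C_A(\cA)&\le C_A(S)+\theta\,C_H(S),\label{eq:A}\\
C_H(\cA)&\le2\big(C_H(S)+\theta\,C_A(S)\big).\label{eq:H}
\end{align}
\end{lemma}

The lemma and both theorems are proved in Section~\ref{sec:proof}. The
key point is that the prediction satisfies~\eqref{eq:theta} with
$\theta=\lambda$, while \textit{every} schedule satisfies it with
$\theta=1/\lambda$.

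\begin{remark}
The cost $C(\cA)$ is the transmission cost plus the total age. The primal
objective of~\cite{liu} can be larger, because Line~\ref{line:update} may
set some $z(I)$ in the slot of a transmission. Appendix~\ref{app:lp}
shows that~\eqref{eq:robust} and~\eqref{eq:large} hold for that objective
too, and that~\eqref{eq:small} can only refer to $C(\cA)$.
\end{remark}

The same decomposition gives the exact robustness, as we show in
Appendix~\ref{app:sharp}.

\begin{theorem}
\label{thm:sharp}
LAPDOA always satisfies $C(\cA)\le(1+1/\lambda)\,OPT$. In particular,
PDOA is $2$-competitive. For each $\lambda\in(0,1]$, no smaller factor
holds for all costs $c$, channel patterns, and predictions.
\end{theorem}

\section{Limitations}
\label{sec:limits}
\textbf{\textit{Limitations in System Model.}}
As in~\cite{liu}, the transmission cost is fixed and the age grows
linearly. Eqs.~\eqref{eq:count} and~\eqref{eq:triangle} depend on the
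linear growth.

\textbf{\textit{Limitations in Analysis.}}
The lower bound in Theorem~\ref{thm:sharp} concerns LAPDOA only, and it
is approached as $c\to\infty$. We do not claim that the consistency
bounds are tight.

\section{Conclusion}
\label{sec:conclusion}
The holding cost of a schedule counts the intervals that it misses, and
LAPDOA is a threshold rule on a weighted count of intervals. In these
terms, one comparison with an arbitrary schedule yields both consistency
and robustness. It would be interesting to know whether a condition
like~\eqref{eq:theta} also merges the two analyses for other
learning-augmented problems with delay.

\section{Proof of Theorems~\ref{thm:pdoa} and~\ref{thm:main}}
\label{sec:proof}
Cut $[1,T]$ after each slot of $\cA$, and call the pieces
\textit{phases}. A phase is \textit{complete} if it ends with a slot of
$\cA$. For a phase $J$ and a schedule $S$, let $H(J)$ be the number of
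intervals in $J$ that miss $S$. The phases are disjoint, so
Eq.~\eqref{eq:count} gives $\sum_J H(J)\le C_H(S)$. Also,
$\sum_J c|S\cap J|=C_A(S)$.

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
\textit{Transmission cost.} Let $J$ be a complete phase. If $J$ misses
$S$, then so does every interval in $J$, and hence
$c\le W(J)\le\theta H(J)$ by Observation~\ref{obs}. So every complete
phase satisfies
\[
c\le c|S\cap J|+\theta H(J).
\]
Summing over the complete phases gives~\eqref{eq:A}.

\textit{Holding cost.} Let $J$ be any phase. Split $J\setminus\cA$ into
its longest all-OFF suffix $Y$ and the remaining prefix $X$. Then $X$ is
empty or ends at an ON slot with no transmission, so $W(X)<c$ by
Observation~\ref{obs}.

An interval that meets $S$ weighs at least $1/\theta$. Thus at most
$\theta c$ intervals in $X$ meet $S$, and none do if $S\cap J$ is empty.
No interval in $Y$ meets $S$, because $Y$ has no ON slot. Therefore
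\[
\Delta(|X|)+\Delta(|Y|)\le H(J)+\theta c|S\cap J|.
\]
The holding cost of $\cA$ in $J$ is $\Delta(|X|+|Y|)$. By
Eq.~\eqref{eq:triangle}, this is at most twice the left-hand side.
Summing over all phases gives~\eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:pdoa} and~\ref{thm:main}]
Under condition~\eqref{eq:theta}, adding~\eqref{eq:A} and~\eqref{eq:H}
gives
\begin{equation}
C(\cA)\le(2+\theta)C_H(S)+(1+2\theta)C_A(S).
\label{eq:sum}
\end{equation}

\textit{Robustness.} All weights lie in $[\lambda,1/\lambda]$, so we may
take $S$ optimal and $\theta=1/\lambda$. Then
$C(\cA)\le(1+2/\lambda)\,OPT\le(3/\lambda)\,OPT$. This
implies~\eqref{eq:robust}, and for $\lambda=1$ it is
Theorem~\ref{thm:pdoa}.

\textit{Consistency.} By Eq.~\eqref{eq:weight}, we may take $S=\cP$ and
$\theta=\lambda$. Then~\eqref{eq:sum} implies~\eqref{eq:large}, because
$1+2\lambda\le(1/\lambda+2)\lceil\lambda c\rceil/c$. If $\lambda\le1/c$,
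then each $t\in\cP$ has $w([t,t])=1/\lambda\ge c$, so $t\in\cA$ by
Observation~\ref{obs}. Thus $\cP\subseteq\cA$, and so
$C_H(\cA)\le C_H(\cP)$. Adding~\eqref{eq:A} gives~\eqref{eq:small}.

\textit{Almost feasibility.} An interval that misses $\cA$ is visited in
a slot with no transmission, so Line~\ref{line:update} or
Line~\ref{line:wait} sets its $z$ to $1$. This is~\eqref{eq:primal}. Now
let $t$ be an ON slot. Line~\ref{line:off} never touches an interval
$I\ni t$, so $y(I)$ can be set only by Line~\ref{line:update}, during the
phase containing $t$. That line runs only while $M<1$. Hence its
executions in this phase, apart from the last, assign $y$-values of total
less than $c$. The last assigns at most $1$. This is~\eqref{eq:dual}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{liu}
Z.~Liu, K.~Zhang, B.~Li, Y.~Sun, Y.~T. Hou, and B.~Ji,
``Learning-augmented online minimization of age of information and
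transmission costs,'' arXiv:2403.02573, 2024.

\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should
one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{tseng}
Y.-H. Tseng and Y.-P. Hsu, ``Online energy-efficient scheduling for
timely information downloads in mobile networks,'' in \emph{Proc. IEEE
ISIT}, 2019, arXiv:1901.03137.

\bibitem{hsu}
Y.-P. Hsu and Y.-H. Tseng, ``Timely information updating for mobile
devices without and with ML advice,'' arXiv:2512.17381, 2025.

\bibitem{dooly}
D.~R. Dooly, S.~A. Goldman, and S.~D. Scott, ``On-line analysis of the
TCP acknowledgment delay problem,'' \emph{J. ACM}, vol.~48, no.~2, 2001.

\bibitem{lykouris}
T.~Lykouris and S.~Vassilvitskii, ``Competitive caching with machine
learned advice,'' \emph{J. ACM}, vol.~68, no.~4, 2021.

\bibitem{purohit}
M.~Purohit, Z.~Svitkina, and R.~Kumar, ``Improving online algorithms via
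ML predictions,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{bamas}
\'E.~Bamas, A.~Maggiori, and O.~Svensson, ``The primal-dual method for
learning augmented algorithms,'' in \emph{Proc. NeurIPS}, 2020,
arXiv:2010.11632.

\bibitem{lu}
T.~Lu, R.~Ren, S.~Liu, and K.~Tang, ``Learning-augmented and randomized
algorithms for line aggregation with delays,'' arXiv:2607.27807, 2026.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}
\begin{proof}
Let $S$ be optimal and fix a phase $J$. In the notation of
Section~\ref{sec:proof}, put $m=|X|$, $n=|Y|$, $H=H(J)$, and
$k=|S\cap J|$. In $J$, the algorithm pays $\Delta(m+n)$, plus $c$ if $J$
is complete. It suffices to bound this by $(1+1/\lambda)(H+kc)$ and to
sum over the phases.

Case 1): $k=0$. Here $\Delta(m+n)\le\Delta(|J|)=H$. If $J$ is complete,
then also $c\le W(J)\le H/\lambda$.

Case 2): $k=1$ and $J$ is complete. Deleting the slot of $S$ from $J$
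leaves two runs, whose lengths $p,q\ge0$ satisfy $p+q=|J|-1=m+n$. We have
$H=\Delta(p)+\Delta(q)$. By Eq.~\eqref{eq:triangle}, the algorithm pays
at most $2H+c$.

Case 3): $k\ge2$, or $k=1$ and $J$ is not complete. The transmission cost
of the algorithm in $J$ is at most $(k-1)c$. We have
$\lambda\Delta(m)\le W(X)<c$ and $\Delta(n)\le H$. Since
$mn\le(\lambda m^2+n^2/\lambda)/2\le\lambda\Delta(m)+\Delta(n)/\lambda$,
the holding cost is
\begin{align*}
\Delta(m+n)&\le(1+1/\lambda)\big(\lambda\Delta(m)+\Delta(n)\big)\\
&\le(1+1/\lambda)(c+H).
\end{align*}
This completes the upper bound.

For the lower bound, let $T\ge2$, let every slot be ON and belong to
$\cP$, and put $c=\Delta(T)/\lambda$. By Observation~\ref{obs},
$\cA=\{T\}$, so $C(\cA)=\Delta(T)/\lambda+\Delta(T-1)$. The empty
schedule costs $\Delta(T)$. Hence
$C(\cA)/OPT\ge1/\lambda+(T-1)/(T+1)$, which tends to $1+1/\lambda$ as
$T\to\infty$.
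\end{proof}

\section{Bounds for the Primal Objective}
\label{app:lp}
The primal objective of~\cite{liu} is $C_A(\cA)+\sum_I z(I)$. In a phase
$J$, the sum of the $z(I)$ equals the holding cost of $\cA$ unless
Line~\ref{line:update} runs in the transmission slot of $J$. In that
case $M<1$ held throughout the earlier slots of $J$, so every nonzero
$z(I)$ in $J$ comes from Line~\ref{line:update}. All but the last of
these intervals have total weight less than $c$. Under
condition~\eqref{eq:theta}, at most $\lceil\theta c\rceil$ of them
therefore meet $S$, and so
\[
\sum\nolimits_{I\subseteq J}z(I)\le H(J)+\lceil\theta c\rceil\,|S\cap J|.
\]
If $\theta c\ge1$, then $\lceil\theta c\rceil\le2\theta c$, and
\eqref{eq:H} holds with $\sum_I z(I)$ in place of $C_H(\cA)$. We derived
\eqref{eq:robust} and~\eqref{eq:large} with $\theta c>1$, so both hold
for the primal objective.

Bound~\eqref{eq:small} does not hold for the primal objective. If $T=1$,
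$s(1)=1$, $\cP=\{1\}$, and $\lambda\le1/c$, then that objective is $c+1$,
whereas both sides of~\eqref{eq:small} equal $c$. The proof
in~\cite{liu} likewise counts a cost of $c$ for such a slot.

\end{document}
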